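# How supermodular is Multiple Allocation Hub Location? A sharp bound in the hub variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The routing cost of multiple allocation hub location is not a supermodular function of the set of hubs. We determine exactly how far it is from one. For symmetric metric costs the best factor is an explicit constant $\rho\le 4/3$, equal to $1/(1-\alpha+\alpha^2)$ when the access and distribution factors are 1. This gives a model without edge variables whose Linear Programming bound is within $\rho$ of the 4-index bound. It also gives approximation factors 1.783 with setup costs and 2.315 with $p$ hubs. Finally, $\rho$ is the exact approximation threshold when the limit of $p$ hubs may be exceeded by an arbitrary constant factor.

## 1. Introduction

In a hub location problem (HLP), flows travel from their origins to their destinations through selected nodes, called hubs, and travel between hubs is discounted by a factor $\alpha$. The model goes back to O'Kelly [17]. Under multiple allocation (MA), each commodity chooses its own cheapest path through the activated hubs. The MA-HLP charges a setup cost for each hub, whereas the MA-$p$HLP limits their number to $p$.

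Campbell [3] gave path formulations with 4-index variables, and Hamacher et al. [12] and Marín et al. [14] obtained their tightest versions. García et al. [9] and Contreras and Fernández [5] reduced the number of variables to $\mathcal O(n^2)$. The latter use the fact that the routing cost is supermodular in the activated interhub *edges*. Fernández and Zerega [8] strengthened the resulting inequalities by moving the single-hub paths from edge variables to *hub* variables.

A separate line of work concerns approximation. Benedito and Pedrosa [2] replace each commodity by two facility location clients. Jost [13] shifts these clients towards the midpoint of the commodity and, for unit access and distribution factors, loses a factor $1+\alpha$. The facility location problems themselves are now settled. The threshold is $1+2/\mathrm e$ for $p$-median [18], and $\kappa_*=1.463\ldots$, the root of $\kappa=1+2\mathrm e^{-\kappa}$, for uncapacitated facility location [10, 11, 18].

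In this paper we ask what happens when the step taken in [8] is carried to its end. *If all paths are moved to the hub variables, how much must be lost to keep supermodularity?* The answer is a constant $\rho\le4/3$, given in (1) below.

- The routing cost is within $\rho$ of an explicit supermodular function of the hubs, and no smaller factor is possible (Propositions 1 and 3).
- The corresponding inequalities, $2n$ per commodity, give a Linear Programming (LP) bound of at least $1/\rho\ge 3/4$ times the 4-index bound (Proposition 2). The formulation of [8] has no constant guarantee of this kind, contrary to Corollary 1 of that paper (Remark 1).
- The MA-HLP and the MA-$p$HLP can be approximated within 1.783 and 2.315, respectively (Proposition 4).
- With $\mathcal O(p)$ hubs, a routing cost within $\rho+\varepsilon$ of the best $p$-hub cost can be found in polynomial time, whereas $\rho-\varepsilon$ is NP-hard (Proposition 5). In this setting no efficient method improves on the supermodular model.
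- For small $\alpha$, both hub problems are strictly harder to approximate than their facility location counterparts (Proposition 6).

Section 2 fixes the notation and Section 3 recalls two formulations. Section 4 develops the new model and proves that its factor is optimal. Section 5 contains the algorithms and hardness results, and Section 6 concludes.

## 2. Notation and problem definition

Let $V$ be a set of $n$ nodes. The unit costs $c_{ij}\ge0$ are symmetric, vanish for $i=j$, and satisfy the triangle inequality. Asymmetric costs are treated in Remark 2. The potential hubs form a set $W\subseteq V$ and have setup costs $f_i\ge0$. Commodity $r\in R$ has origin $o^r$, destination $d^r$ and demand $w^r$. We write $t^+=\max\{t,0\}$ and $[k]=\{1,\dots,k\}$, and $LP(\cdot)$ is the LP bound of a formulation.

The access, interhub and distribution factors $\gamma,\alpha,\theta$ are fixed rationals with $0<\alpha<\min\{\gamma,\theta\}$. Reversing all commodities exchanges $\gamma$ and $\theta$, so we assume $\theta\le\gamma$. Define

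$$
\Gamma=(\gamma+\theta)(\theta-\alpha)+2\alpha^2,\qquad \rho=1+\frac{2\alpha(\theta-\alpha)}{\Gamma}.\tag{1}
$$

Since $\Gamma-6\alpha(\theta-\alpha)\ge2(\theta-2\alpha)^2$, we have $1<\rho\le4/3$. For $\gamma=\theta=1$ we get $\rho=1/(1-\alpha+\alpha^2)$.

### 2.1. Problem definition

Routing commodity $r$ through hubs $i$ and $j$, possibly equal, costs

$$C_{rij}=w^r(\gamma c_{o^ri}+\alpha c_{ij}+\theta c_{jd^r}).$$

For a nonempty set $S\subseteq W$, let $g_r(S)=\min_{i,j\in S}C_{rij}$ and $g=\sum_r g_r$. The MA-HLP minimizes $\sum_{i\in S}f_i+g(S)$, and its optimal value is $OPT$. The MA-$p$HLP minimizes $g(S)$ subject to $|S|\le p$, and its optimal value is $OPT_p$.

A function $h$ on the nonempty subsets of $W$ is *supermodular* if

$$h(S\cup\{i\})+h(S\cup\{j\})\le h(S)+h(S\cup\{i,j\})$$

for all nonempty $S$ and distinct $i,j\notin S$. Functions of the form $\min_{i\in S}u_i$, and their sums, are supermodular and nonincreasing.

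## 3. Existing formulations for the MA-HLP

The path formulation of [12, 14] is

$$
\begin{aligned}
(HLP_{MA})\quad\min\ &\sum_i f_iz_i+\sum_r\sum_{i,j}C_{rij}X_{rij}\\
\text{s.t. }&\sum_{i,j}X_{rij}=1&&r\in R\\
&X_{rii}+\sum_{j\ne i}(X_{rij}+X_{rji})\le z_i&&r\in R,\ i\in W\\
&z\text{ binary},\quad X\ge0.
\end{aligned}
$$

We call the left-hand side of the second constraint the *load* of $i$.

For an edge $e=ij$, let $F_{re}=\min\{C_{rij},C_{rji}\}$. Let $H_{ri}=C_{rii}$, and let $E^r$ be the set of edges with $F_{re}<\min\{H_{ri},H_{rj}\}$. Formulation $FZ\text{-}S$ of [8] has binary variables $z_i$ and $y_e$, with $y_e\le z_i$ and $y_e\le z_j$. It minimizes $\sum_if_iz_i+\sum_r\eta^r$ subject to

$$
\eta^r\ge t-\sum_{e\in E^r}(t-F_{re})^+y_e-\sum_i(t-H_{ri})^+z_i,\tag{2}
$$

where $t$ ranges over the routing values of $r$. In [8] some single-hub terms may be omitted, which does not affect the following example.

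**Remark 1.** *The ratio $LP(HLP_{MA})/LP(FZ\text{-}S)$ is unbounded.*

Take two clusters of $k$ potential hubs, all with setup cost $f$. Distances are 1 within a cluster and $\Delta$ between clusters, where $\gamma+\theta+\alpha\Delta<\theta\Delta$. One commodity of unit demand goes from one cluster to the other.

All $k^2$ edges between the clusters belong to $E^r$. Set $y_e=1/k^2$ on these edges and $z_i=1/k^2$ on all nodes. Since $\sum_ey_e=1$, the right-hand side of (2) is at most $\sum_eF_{re}y_e$ for every $t$. Hence

$$LP(FZ\text{-}S)\le 2f/k+\gamma+\theta+\alpha\Delta.$$

Summing the load constraints shows that $HLP_{MA}$ pays at least $f$ per unit of single-hub flow and $2f$ per unit of two-hub flow. Thus

$$LP(HLP_{MA})=OPT=\min\{f+\theta\Delta,\ 2f+\alpha\Delta\}.$$

As $f\to\infty$, the ratio of these two expressions tends to $k/2$.

Equality of the bounds also fails when the optimum has two hubs. For $k=2$, $\gamma=\theta=1$, $\alpha=1/2$, $\Delta=20$ and $f=8$, the two expressions are 20 and 26. The difficulty is in Lemma 3 of [8], whose routing need not respect the load constraints. In the example it gives each node load $1/k$, while $z_i=1/k^2$.

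## 4. A supermodular model in the hub variables

As in [2, 13], we separate the choice of the first hub from that of the second. The coefficients we use are different. Let $\beta=\alpha\gamma(\theta-\alpha)/(\rho\Gamma)$, so that $0<\beta<\alpha$, and define

$$
u_{ri}=w^r\big[(\gamma-\beta)c_{o^ri}+(\alpha-\beta)c_{id^r}\big],\qquad
v_{rj}=w^r\big[\beta c_{o^rj}+(\theta-\alpha+\beta)c_{jd^r}\big].
$$

**Lemma 1.** *For all $r\in R$ and $i,j\in W$,*

$$u_{ri}+v_{rj}\le C_{rij}\qquad\text{and}\qquad\min\{C_{rii},C_{rij}\}\le\rho\,(u_{ri}+v_{rj}).$$

**Proof:** Assume $w^r=1$ and omit $r$. Put $P=\gamma c_{oi}+\theta c_{jd}$, $m_1=c_{oj}-c_{oi}$ and $m_2=c_{id}-c_{jd}$. Then

$$u_i+v_j=P+\beta m_1+(\alpha-\beta)m_2.$$

Since $m_1,m_2\le c_{ij}$, the first inequality follows.

For the second, use $c_{ij}\le c_{oi}+c_{oj}$ and $c_{ij}\le c_{id}+c_{jd}$ to obtain

$$
C_{ii}=P+\theta m_2,\qquad C_{ij}\le P+\alpha m_1+2\alpha c_{oi},\qquad C_{ij}\le P+\alpha m_2+2\alpha c_{jd}.
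$$

Average these three bounds with the weights

$$\mu_0=\frac{2\alpha^2}{\Gamma},\qquad\mu_1=\frac{\gamma(\theta-\alpha)}{\Gamma},\qquad\mu_2=\frac{\theta(\theta-\alpha)}{\Gamma},$$

which sum to 1. Since $2\alpha\mu_1=(\rho-1)\gamma$ and $2\alpha\mu_2=(\rho-1)\theta$, the terms not involving $m_1$ or $m_2$ add up to $\rho P$. The coefficient of $m_1$ is $\alpha\mu_1=\rho\beta$. The coefficients of $m_1$ and $m_2$ sum to $\alpha+(\theta-\alpha)\mu_0=\rho\alpha$. Hence the average is exactly $\rho(u_i+v_j)$. ∎

**Proposition 1.** *The supermodular function $h_r(S)=\min_{i\in S}u_{ri}+\min_{j\in S}v_{rj}$ satisfies*

$$h_r(S)\le g_r(S)\le\rho\,h_r(S)\qquad\text{for all nonempty }S\subseteq W.$$

**Proof:** Apply the first inequality of Lemma 1 to a pair attaining $g_r(S)$, and the second to a pair attaining $h_r(S)$. ∎

Write $h=\sum_rh_r$. Expressing each minimum by the inequalities of Nemhauser and Wolsey [15] gives the *hub-supermodular* model

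$$
\begin{aligned}
(HS)\quad\min\ &\sum_if_iz_i+\sum_r(\eta_1^r+\eta_2^r)\\
\text{s.t. }&\eta^r_1\ge u_{rk}-\sum_i(u_{rk}-u_{ri})^+z_i&&r\in R,\ k\in W\\
&\eta^r_2\ge v_{rk}-\sum_i(v_{rk}-v_{ri})^+z_i&&r\in R,\ k\in W\\
&\sum_iz_i\ge1,\quad z\text{ binary}.
\end{aligned}
$$

This is a relaxation of the MA-HLP, and by Proposition 1 its optimal hub sets have true cost at most $\rho\,OPT$. Once the coefficients are sorted, separation takes $\mathcal O(n)$ time per commodity. For (2), the sorted list can have order $n^2$ entries.

### 4.1. Relating $HS$ and $HLP_{MA}$

**Proposition 2.** $LP(HS)\le LP(HLP_{MA})\le\rho\,LP(HS)$.

**Proof:** Fix $z\in[0,1]^W$ with $\sum_iz_i\ge1$, and fix a commodity, whose index we omit. We first note that

$$
\max_k\Big\{u_k-\sum_i(u_k-u_i)^+z_i\Big\}=\min\Big\{\sum_iu_i\xi_i:\ 0\le\xi\le z,\ \sum_i\xi_i=1\Big\}.\tag{3}
$$

Indeed, $\sum_iu_i\xi_i=u_k-\sum_i(u_k-u_i)\xi_i$ is at least the $k$-th term on the left. Equality holds when $\xi$ is filled greedily by increasing $u_i$ and $k$ is the last index used. The same identity holds for $v$.

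Let $X$ be feasible for the relaxation of $HLP_{MA}$ at $z$. Its row sums and its column sums are both feasible in (3). By Lemma 1, $\sum C_{ij}X_{ij}\ge\sum(u_i+v_j)X_{ij}$. This proves the first inequality.

Conversely, let $\xi$ and $\zeta$ attain the minimum in (3) for $u$ and $v$. Put $Y_{ii}=\min\{\xi_i,\zeta_i\}$. The vectors $(\xi-\zeta)^+$ and $(\zeta-\xi)^+$ have equal sums and disjoint supports. Any transportation plan between them completes $Y$ to a matrix with row sums $\xi$ and column sums $\zeta$. The load of $i$ is then

$$\min\{\xi_i,\zeta_i\}+|\xi_i-\zeta_i|=\max\{\xi_i,\zeta_i\}\le z_i.$$

Whenever $C_{ii}<C_{ij}$, move the flow $Y_{ij}$ to the path $(i,i)$. No load increases. By Lemma 1, the resulting routing costs at most $\rho(\sum_iu_i\xi_i+\sum_jv_j\zeta_j)$. Summing over the commodities proves the second inequality. ∎

The comparison holds for each $z$, so it remains true under a cardinality constraint. Moreover, since $h_r\le g_r$, the constraints of $HS$ and $\eta^r\ge\eta^r_1+\eta^r_2$ may be added to $FZ\text{-}S$. This gives an exact formulation with $\mathcal O(n^2+|R|)$ variables and LP bound at least $LP(HLP_{MA})/\rho$.

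### 4.2. Tightness of the factor $\rho$

Our lower bounds use *two-sided networks*. The potential hubs are the vertices of a bipartite graph $G$, whose edges, called *cross edges*, have length $m$. The other nodes are left and right *terminals*, joined to hubs of their own side by *spokes* of length $a$. Commodities go from left terminals to right terminals. Costs are shortest-path distances, capped at a constant so large that a path using a capped distance exceeds every bound considered below.

**Lemma 2.** *Let $a=\theta-\alpha$ and $m=2\alpha$, and suppose that each hub has exactly one spoke. Consider a commodity of unit demand from $o$ to $d$.*

*(i) If $oi$ and $jd$ are spokes and $ij$ is a cross edge, then $C_{ij}\le\Gamma$ and $C_{ii}\le\rho\Gamma$.*

*(ii) If $C_{ij}<\rho\Gamma$, then $oi$ and $jd$ are spokes, and $G$ has a path from $i$ to $j$ with fewer than $\theta/\alpha$ edges.*

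**Proof:** By (1),

$$\Gamma=(\gamma+\theta)a+\alpha m,\qquad\rho\Gamma=(\gamma+\theta)a+\theta m=(\gamma+\theta)a+\alpha(m+2a).$$

This gives (i). For (ii), note that every hub is at distance at least $a$ from every terminal. If $oi$ is not a spoke, every path from $o$ to $i$ uses a cross edge, so $C_{ij}\ge\gamma(a+m)+\theta a\ge\rho\Gamma$. Likewise, if $jd$ is not a spoke, then $C_{ij}\ge\gamma a+\theta(a+m)=\rho\Gamma$.

Hence both are spokes, and $c_{ij}<m+2a=2\theta$. A shortest path from $i$ to $j$ contains a cross edge, so it cannot also visit a terminal. It therefore lies in $G$ and has fewer than $2\theta/m$ edges. ∎

**Proposition 3.** *For each $k\ge1$ there is an instance with $2k+2$ nodes and one commodity such that every supermodular function $h'\le g$ has a set $S$ with*

$$h'(S)\le\big(1+2^{1-k}(\rho-1)\big)\Gamma\qquad\text{and}\qquad g(S)\ge\rho\Gamma.$$

*Thus the factor $\rho$ is best possible, for all admissible $\gamma,\alpha,\theta$.*

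**Proof:** In Lemma 2, let $G$ be a matching $i_1j_1,\dots,i_kj_k$, with one terminal on each side. Then $g(S)\le\Gamma$ if $S$ contains a matched pair, and $g(S)\ge\rho\Gamma$ otherwise.

Start with $S_1=\{i_1\}$, for which $h'(S_1)\le\rho\Gamma$. Given $S_{t-1}$, supermodularity yields

$$h'(S_{t-1}\cup\{i_t\})+h'(S_{t-1}\cup\{j_t\})\le h'(S_{t-1})+\Gamma.$$

Let $S_t$ be the set on the left with the smaller value. Then $h'(S_t)-\Gamma\le\frac12(h'(S_{t-1})-\Gamma)$. The set $S_k$ contains no matched pair, so it has both properties. ∎

The factor in Proposition 2 is tight as well. Give the hubs of $S_k$ setup cost 0 and all others setup cost $\rho\Gamma$. Then $LP(HLP_{MA})\ge\rho\Gamma$, while even the integer optimum of the model based on $h'$ is at most $h'(S_k)$. This applies to every supermodular lower bound chosen independently of the setup costs.

**Remark 2.** For asymmetric costs satisfying the triangle inequality, the best factor is $\theta/\alpha$, which is unbounded. The function $(\alpha/\theta)\min_{i\in S}C_{rii}$ achieves it, because $C_{rii}\le(\theta/\alpha)C_{rij}$. For the lower bound, direct the network of Proposition 3 from origin to destination, with $a=0$ and $m=1$. Sets with a matched pair cost $\alpha$, all other sets cost at least $\theta$, and the same halving argument applies.

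## 5. Computational consequences

In this section the data are rational. Up to a common scale factor, the demands are polynomially bounded integers. This covers the unit demands of [13] and our hardness constructions.

### 5.1. Approximation algorithms

We use two results for clients and candidate facilities in a common metric space.

**(A)** [11, Theorems 2.1 and 4.1]. Consider a feasible solution of the standard facility location LP, with opening cost $F$ and connection cost $C$, and a rational $t\ge1$. An integer solution of cost at most $(1+\ln t)F+(1+2/(\mathrm et))C$ can be found in polynomial time.

**(B)** [18, main theorem]. For every fixed $\varepsilon>0$, the $p$-median problem has a polynomial-time $(1+2/\mathrm e+\varepsilon)$-approximation.

Let $\sigma$ be the root of $\sigma=\rho(1+2\mathrm e^{-\sigma})$. Since $\rho\le4/3$, we have $\sigma<1.783$.

**Proposition 4.** *Fix $\varepsilon>0$ and an integer $L\ge1$.*

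*(i) An MA-HLP solution of cost at most $(\sigma+\varepsilon)LP(HS)$ can be found in polynomial time. In particular, $OPT\le\sigma\,LP(HS)\le\sigma\,LP(HLP_{MA})$.*

*(ii) A set of at most $Lp$ hubs with routing cost at most $\rho(1+2\mathrm e^{-L}+\varepsilon)OPT_p$ can be found in polynomial time.*

**Proof:** We first show that $h$ is a metric connection cost. Embed $V$ isometrically in $(\mathbb R^V,\|\cdot\|_\infty)$ by $i\mapsto c_{i\cdot}$. For $\lambda\in[0,1]$, the point $(1-\lambda)c_{o\cdot}+\lambda c_{d\cdot}$ is at distance exactly $(1-\lambda)c_{oi}+\lambda c_{id}$ from $c_{i\cdot}$. The upper bound follows from convexity, and coordinate $i$ attains it. So $u_{r\cdot}$ and $v_{r\cdot}$ are the distance functions of two weighted clients. After scaling, the weights can be replaced by polynomially many copies.

(i) By (3), an optimal solution of the relaxation of $HS$ gives a fractional facility location solution with $F+C=LP(HS)$. Multiply all distances by $\rho$, and apply (A) with $t$ close to $\mathrm e^{\sigma-1}$. The resulting set satisfies

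$$\sum_{i\in S}f_i+g(S)\le\sum_{i\in S}f_i+\rho h(S)\le(\sigma+\varepsilon)(F+C).$$

(ii) Let $S^*$ be optimal for the MA-$p$HLP. By (B), we find at most $p$ hubs with $h(S)\le(1+2/\mathrm e+\varepsilon)h(S^*)$. Now make $(L-1)p$ greedy additions. As in [16], supermodularity and monotonicity give

$$h(S)-h(S^*)\le\sum_{i\in S^*}\big(h(S)-h(S\cup\{i\})\big).$$

So each addition multiplies $(h(S)-h(S^*))^+$ by at most $1-1/p$. At the end, $h(S)\le(1+2\mathrm e^{-L}+\varepsilon)h(S^*)$, and Proposition 1 completes the proof. ∎

Table 1 compares these factors with the earlier reductions, combined with the optimal facility location factors $\kappa\in\{\kappa_*,1+2/\mathrm e\}$. The earlier entries are $\kappa\min\{1+\alpha,1/\alpha\}$. The first term is Jost's, and the second comes from allowing single-hub paths only.

| $(\gamma,\alpha,\theta)$ | $\rho$ | MA-HLP, earlier | MA-HLP, new | MA-$p$HLP, earlier | MA-$p$HLP, new |
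|---|---|---|---|---|---|
| $(1,0.2,1)$ | 1.191 | 1.756 | 1.649 | 2.083 | 2.067 |
| $(1,0.5,1)$ | 1.334 | 2.195 | 1.783 | 2.604 | 2.315 |
| $(1,0.8,1)$ | 1.191 | 1.829 | 1.649 | 2.170 | 2.067 |
| $(3,0.75,2)$ | 1.255 | – | 1.709 | – | 2.178 |

*Table 1: Worst-case guarantees, rounded up.*

In [13] the single-hub bound is listed as $1/\alpha$, without $\kappa$. For $\alpha$ near 1 this would contradict the hardness of facility location. Even in that form, the worst cases over $\alpha$ would exceed 2.14 and 2.44, compared with 1.783 and 2.315 here.

### 5.2. The threshold with additional hubs

For $p$-median, the argument of Proposition 4(ii) gives a factor tending to 1 as $L$ grows. For hub location it tends to $\rho$, and we now show that this limit is unavoidable.

A *Label Cover* instance is a bipartite graph with edge set $\mathcal E$ and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labelling of the vertices satisfies $e$ if $\pi_e$ maps the label of its left end to the label of its right end. We use the following standard result [1, 6, 19].

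**(C)** For every $\delta>0$, it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which at most a fraction $\delta$ can be satisfied. The graph may be taken biregular, with its degrees and $|\Sigma|$ depending only on $\delta$.

In view of Lemma 2, inconsistent labels must be far apart in $G$. To achieve this we adapt the $k$-prover system that Chuzhoy and Naor [4] introduced for metric labeling.

**Lemma 3.** *Fix integers $T,L\ge1$ and $0<\varepsilon<1$. Consider a bipartite graph $G$ whose sides are partitioned into $N$ groups each, $(I_o)_{o\in O}$ and $(J_d)_{d\in D}$, with a distribution $\nu$ on $O\times D$ that has uniform marginals. It is NP-hard to distinguish the following cases.*

- *Yes: one vertex can be chosen from each group so that the vertices chosen from $I_o$ and $J_d$ are adjacent whenever $\nu(o,d)>0$.*
- *No: for every set $S$ of at most $2LN$ vertices, the $\nu$-probability that a path with at most $T$ edges joins $S\cap I_o$ to $S\cap J_d$ is at most $\varepsilon$.*

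**Proof:** Let $M=\lceil6L/\varepsilon\rceil$, $k=\lceil3M(2T+1)/\varepsilon\rceil$ and $\delta=\varepsilon/(3k^2M^2)$, and take an instance from (C).

*Construction.* A *round* $\omega$ assigns an edge $\omega_{st}\in\mathcal E$ to each unordered pair of distinct $s,t\in[k]$. The corresponding ordered pairs are *slots*. For $s<t$, slot $(s,t)$ holds the left end of $\omega_{st}$ and slot $(t,s)$ holds its right end.

Let $O$ and $D$ be two copies of the set of pairs $(\omega,s)$, with $\omega$ a round and $s\in[k]$.

- The group $I_{(\omega,s)}$ has one vertex for each labelling of all slots that satisfies all edges of $\omega$.
- The group $J_{(\omega,s)}$ has one vertex for each labelling of the slots not of the form $(\cdot,s)$.
- A right vertex is adjacent to every left vertex of which it is a restriction.

Obtain $\omega^s$ from $\omega$ by replacing each $\omega_{st}$, $t\ne s$, with an independent uniform edge incident with the vertex in slot $(s,t)$. To sample from $\nu$, choose $\omega,s',s$ uniformly and independently, and put $o=(\omega,s')$ and $d=(\omega^s,s)$. Both marginals are uniform, and the construction has polynomial size.

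We need one property of $G$:

$(*)$ *If a path with at most $T$ edges joins a left vertex $\lambda$ to $\lambda'\in J_{(\cdot,s)}$, then $\lambda$ and $\lambda'$ differ in at most $T$ slots $(s,\cdot)$.*

Indeed, two left vertices with a common neighbour in $J_{(\cdot,t)}$ differ only in slots $(\cdot,t)$, and at most one of these has the form $(s,\cdot)$. The last left vertex of the path agrees with $\lambda'$ on all slots $(s,\cdot)$.

*Yes case.* Fix a labelling that satisfies all edges. In each group, give every slot the label of the vertex it holds. The rounds $\omega$ and $\omega^s$ hold the same vertices outside the slots $(\cdot,s)$, so the required adjacencies hold.

*No case.* Write $S_o=S\cap I_o$ and $S_d=S\cap J_d$. The expectation of $|S_o|+|S_d|$ is at most $2L$. Emptying all such sets with more than $M$ elements therefore affects probability at most $2L/M\le\varepsilon/3$. Assume that this has been done.

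Sample $o=(\omega,s')$ and all of $d_s=(\omega^s,s)$, $s\in[k]$, independently given $\omega$. Say that a pair $s<t$ *agrees* if there are $\lambda_s\in S_{d_s}$ and $\lambda_t\in S_{d_t}$ whose labels $\lambda_s(s,t)$ and $\lambda_t(t,s)$ satisfy $\omega_{st}$.

Each pair agrees with probability at most $M^2\delta$. To see this, condition on all edges of $\omega$ other than $\omega_{st}$. The law of $d_s$ then depends only on the left end of $\omega_{st}$, and the law of $d_t$ only on its right end. Label each left vertex of the Label Cover instance by sampling $d_s$ from its law and reading slot $(s,t)$ of a uniform member of $S_{d_s}$, using any label if this set is empty. Label each right vertex in the same way, using $d_t$ and slot $(t,s)$. The expected fraction of satisfied edges is at least $M^{-2}$ times the conditional probability of agreement, and it is at most $\delta$.

Hence some pair agrees with probability at most $k^2M^2\delta=\varepsilon/3$. Suppose that none does. Fix $\lambda\in S_o$, and let $Z$ be the set of indices $s$ for which some $\lambda_s\in S_{d_s}$ is within $T$ edges of $\lambda$. For $s<t$ in $Z$, the labelling $\lambda$ satisfies $\omega_{st}$. So $\lambda_s(s,t)\ne\lambda(s,t)$ or $\lambda_t(t,s)\ne\lambda(t,s)$. By $(*)$,

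$$\binom{|Z|}{2}\le T|Z|,\qquad\text{so}\qquad|Z|\le2T+1.$$

Thus at most $M(2T+1)\le\varepsilon k/3$ indices $s$ have $S_{d_s}$ within $T$ edges of $S_o$. Since $s$ is uniform under $\nu$, the three contributions total at most $\varepsilon$. ∎

**Proposition 5.** *Fix $\gamma,\alpha,\theta$, an integer $L\ge1$ and a constant $\rho'<\rho$. Unless P = NP, no polynomial-time algorithm always finds at most $Lp$ hubs with routing cost at most $\rho'\,OPT_p$. Hence $\rho$ is the infimum of the factors achievable with $\mathcal O(p)$ hubs.*

**Proof:** Apply Lemma 3 with $T=\lceil\theta/\alpha\rceil$ and with $\varepsilon$ such that $(1-\varepsilon)\rho>\rho'$. Add one terminal for each group, with spokes to the vertices of that group. Use the lengths of Lemma 2, the demands $\nu(o,d)$, and $p=2N$.

In the Yes case, $OPT_p\le\Gamma$. In the No case, Lemma 2(ii) gives $g(S)\ge(1-\varepsilon)\rho\Gamma>\rho'\Gamma$ whenever $|S|\le Lp$. The last statement follows from Proposition 4(ii). ∎

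### 5.3. Relating hub location and facility location

For small $\alpha$, some loss with respect to facility location is also necessary when no additional hubs are allowed. We combine Lemma 3 with Feige's coverage construction [6] (see also [7]). We recall its proof because we need bounded degrees.

**Lemma 4.** *For every $0<\varepsilon<1$ there is a constant $\Delta$ with the following property. Consider set systems on a ground set $\mathcal U$, with set sizes and element frequencies at most $\Delta$, and an integer $q\le|\mathcal U|$. It is NP-hard to distinguish whether $q$ sets cover $\mathcal U$ or, for every $s\ge0$, any $sq$ sets miss at least a fraction $\mathrm e^{-s}-\varepsilon$ of $\mathcal U$.*

**Proof:** Start from (C), and let $q$ be the number of left vertices. An element consists of a right vertex, a $k$-tuple $e_1,\dots,e_k$ of its edges, and a map $\varphi:\Sigma\to[k]$. There is one set for each left vertex $b$ and label $\ell$. It contains the element if, for some $t$, the left end of $e_t$ is $b$ and $\varphi(\pi_{e_t}(\ell))=t$. Sizes and frequencies are bounded in terms of $k$ and $\delta$. A labelling that satisfies all edges gives a cover with $q$ sets.

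In the other case, $sq$ sets give lists of labels of mean size $s$ at the left vertices. For a uniform element, let $B_t$ be the list at the left end of $e_t$. Some $B_t$ has more than $M$ labels with probability at most $ks/M$.

Label each left vertex at random from its list. Label each right vertex by projecting an independent random label from the list of a random neighbour. Since at most a fraction $\delta$ of the edges is satisfied, for $t\ne t'$ the probability that $|B_t|,|B_{t'}|\le M$ and $\pi_{e_t}(B_t)$ meets $\pi_{e_{t'}}(B_{t'})$ is at most $M^2\delta$.

When the projected lists are disjoint, a uniform $\varphi$ leaves the element uncovered with probability at least $(1-1/k)^{\sum_t|B_t|}$. By convexity, the uncovered fraction is at least

$$(1-1/k)^{ks}-ks/M-k^2M^2\delta.$$

Only $s\le\ln(1/\varepsilon)$ matters, so it suffices to choose $k$, $M$ and $\delta$ in this order. ∎

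**Proposition 6.** *Let $\gamma=\theta=1$, define*

$$\psi(s)=\frac{1+\alpha+2(1-\alpha)\mathrm e^{-s}}{1+\alpha^2},$$

*and let $\tau$ solve $\psi(\tau)=\tau$. It is NP-hard to approximate the MA-$p$HLP within any constant below $\psi(1)$, and the MA-HLP within any constant below $\tau$.*

**Proof:** Fix $s_0\ge1$ and a small $\varepsilon>0$. To one instance of SAT, apply Lemma 4, and also Lemma 3 with $T=1$ and $L=\lceil s_0\Delta^3/\varepsilon\rceil$. Build a two-sided network with $a=1-\alpha$ and $m=2(1+\alpha)$, as follows.

- The hubs are the pairs $(i,A)$, where $i$ is a vertex of $G$ and $A$ is a set of the system.
- A cross edge joins $(i,A)$ and $(j,A')$ whenever $ij$ is an edge of $G$.
- For each group and each $x\in\mathcal U$ there is a terminal. It has spokes to the hubs $(i,A)$ with $i$ in that group and $x\in A$.
- The demand from $(o,x)$ to $(d,x)$ is $\nu(o,d)/|\mathcal U|$.

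In the Yes case, pairing the chosen vertices with the covering sets gives $2Nq$ hubs. Their routing cost is at most $2a+\alpha m=2(1+\alpha^2)$.

In the No case, let $|S|=2sNq$ with $s\le s_0$. Call $A$ *near* $x$ if it meets a set containing $x$, and let

$$S(x)=\{i:(i,A)\in S\text{ for some }A\text{ near }x\}.$$

A set is near at most $\Delta^3$ elements, so $|S(x)|$ has mean at most $2s_0N\Delta^3$. By Markov's inequality and Lemma 3, all commodities except for total demand $2\varepsilon$ are *typical*, meaning that no edge of $G$ joins $S(x)\cap I_o$ to $S(x)\cap J_d$.

Let $\chi\in\{0,1,2\}$ count the terminals of a commodity that have no spoke to $S$. We claim that a typical commodity has unit routing cost at least

$$2a+2a\chi+\alpha(m+2a)=2(1+\alpha)+2(1-\alpha)\chi.\tag{4}$$

Represent the three legs of a routing path by shortest paths.

- Suppose that the access or distribution leg contains a cross edge, so that it has length at least $a+m$. The cost is at least $2a+m=4$, which proves (4) for $\chi\le1$. If $\chi=2$, the other of these two legs has length at least $\min\{3a,a+m\}=3a$, and (4) follows again.
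- Otherwise these two legs are odd multiples of $a$ with sum at least $2a+2a\chi$, and the middle leg has length at least $m$. If one of the two is at least $5a$, their sum is at least $4a+2a\chi$, which suffices. If both are at most $3a$, the two hubs project to $S(x)\cap I_o$ and $S(x)\cap J_d$, so they are not adjacent. The middle leg then has length at least $\min\{3m,m+2a\}=m+2a$.

On average over the $2N$ groups, $S$ has $sq$ hubs per group. By Lemma 4 and convexity, the mean of $\chi$ is at least $2(\mathrm e^{-s}-\varepsilon)$. Since (4) is at most 6,

$$g(S)\ge2(1+\alpha)+4(1-\alpha)\mathrm e^{-s}-16\varepsilon.$$

Divide all demands by $2(1+\alpha^2)$. The routing cost is now at most 1 in the Yes case and at least $\psi(s)-8\varepsilon$ in the No case. Taking $p=2Nq$ proves the first statement.

For the second, put $\phi=-\psi'(\tau)>0$ and $s_0=(1+\phi)\tau/\phi$. Give every hub setup cost $\phi/(2Nq)$, rounded to a rational with negligible error. In the Yes case, $OPT\le1+\phi$. In the No case, convexity gives $\phi s+\psi(s)\ge(1+\phi)\tau$, and for $s>s_0$ the setup cost alone exceeds this value. Hence $OPT\ge(1+\phi)\tau-8\varepsilon$. ∎

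We have $\psi(1)>1+2/\mathrm e$ for $0<\alpha<(\mathrm e-2)/(\mathrm e+2)\approx0.152$, and $\tau>\kappa_*$ for $0<\alpha<2/\kappa_*-1\approx0.367$. For the benchmark value $\alpha=0.2$, the approximation threshold of the MA-HLP lies between 1.497 and 1.649, unless P = NP.

## 6. Conclusions

Describing the routing cost by a supermodular function of the hubs alone loses exactly the factor $\rho\le4/3$ in the worst case. The same constant is the worst ratio between the LP bounds of $HLP_{MA}$ and $HS$. It is also the approximation threshold when the number of hubs may be exceeded by a constant factor.

Two questions remain open. Without additional hubs, the bounds of Propositions 4 and 6 do not meet. Also, all our results concern the worst case, and we have not tested how much the inequalities of $HS$ help in branch-and-cut.
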